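# Worst-Case Forgetting under Competitive Fitness Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive fitness sharing is meant to keep important genotypes from being lost during coevolution. We determine how far this protection can extend over a run. The setting is a win–lose game with full round-robin competition, in which the only operator is proportional selection with a constant generation gap $\eta$. For infinite populations, the genotypes that persist always support mixed strategies with duality gap at most

$$\gamma(\eta)=\frac{-\ln(1-\eta^2)}{\ln\frac{1+\eta}{1-\eta}},\qquad \gamma(1)=1.$$

We construct games showing that this constant is exact, and that it is the same with and without sharing. For populations of size $N$ the loss can be total. For every $\eta$ there is a game in which, from uniformly random initial populations and with high probability, $O(\log N)$ generations of sharing leave each population unable to win against one genotype of the other side. Under full replacement, every genotype used in minimax play is extinct after $O(\sqrt{\log N})$ generations.

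## 1 Introduction

In competitive coevolution, a population of hosts and a population of parasites are evaluated by playing each other. Under *simple fitness*, an individual scores a point for each opponent it defeats. Under the *competitive fitness sharing* of Rosin and Belew (1996), each opponent's point is divided among the individuals that defeat it.

Rosin and Belew prove two results about sharing. It has the same equilibria as simple fitness. Also, one generation of roulette wheel selection is unlikely to remove all opposition to a current parasite, whereas simple fitness has no such guarantee. It is natural to hope that these results extend to whole runs, so that large populations keep the genotypes needed for good play.

This paper shows how much of that hope is justified when selection is the only operator. We measure a pair of populations by how far the best mixed strategies on their genotypes fall short of minimax play. For infinite populations we find the exact worst case at every constant generation gap (Theorem 5). It is the same for shared and simple fitness, and under full replacement it is as bad as possible.

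For finite populations we give, for each generation gap, a game in which sharing forgets completely in logarithmic time (Theorem 7). This happens even though two genotypes on each side suffice to defeat every opponent, and both start at a frequency independent of the population size.

## 2 Motivation

### 2.1 Fixed and Coevolving Parasites

With $P$ defeatable parasites and $N$ hosts, Rosin and Belew bound by $P(1-1/P)^N$ the probability that one generation loses all opposition to some parasite. If the parasites are held fixed, their opposition therefore survives for exponentially many generations in $N$.

Coevolving parasites can disappear, and the hosts that defeat them then lose this protection. Such forgetting motivates the hall of fame and later memory mechanisms (Ficici & Pollack, 2003). We ask whether sharing and a large population can prevent it unaided.

The effects of sharing and other selection methods on coevolutionary fixed points have been studied by Ficici and Pollack (2001) and by Ficici, Melnik, and Pollack (2005). Runtime results for sharing on fixed fitness functions are surveyed by Sudholt (2018). Rabani, Schulman, and Sinclair (2024) note that a finite population may support Red Queen dynamics for only a limited time. We know of no earlier determination of the worst-case long-run loss under competitive sharing.

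### 2.2 Cycles in Discrete Time

Our construction uses several known ideas. With simple fitness, discrete generations can make rock–paper–scissors spiral outward (Weissing, 1991; Veller & Rajpaul, 2012). Multiplicative weights behaves similarly (Bailey & Piliouras, 2018). The time spent near each corner of such a cycle grows geometrically (Gaunersdorfer, 1992). Dekel and Scotchmer (1992) attach an extra strategy to a cycle, and Viossat (2012) uses attached strategies to eliminate all equilibrium play in games that are not zero-sum. We also use the principle that long-run growth depends on the geometric mean of fitness (Lewontin & Cohen, 1969).

Sharing puts an obstacle in the way of these ideas. In ordinary rock–paper–scissors, when rock is common and paper is invading, scissors is richly rewarded for defeating paper. We avoid this by making the advantages around the cycle slight. Every member of the cycle is then defeated by about half of the opposing population, and sharing has almost nothing to act on.

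## 3 Methods

### 3.1 Selection Model

A *game* consists of finite sets of host and parasite genotypes, with a winner for each host–parasite pair. We write $g\succ h$ when $g$ defeats $h$. Every genotype is assumed to win at least once and lose at least once.

A *state* $z$ gives a frequency to each genotype, with total 1 in each population. Let $u_h=\sum_{g\succ h}z_g$. Shared and simple fitness are, respectively,

$$f_g=\sum_{h\prec g}\frac{z_h}{u_h}\qquad\text{and}\qquad f_g=\frac1s\sum_{h\prec g}z_h ,$$

where $s$ is the probability that a random member of $g$'s population defeats a random opponent. At positive states, both have mean 1 in each population.

The *generation gap* $\eta\in(0,1]$ is the fraction of a population replaced by selection (De Jong, 1975). In the **infinite model**, the initial state is positive and $z(t+1)=\Phi(z(t))$, where

$$\Phi_g(z)=z_g(1-\eta+\eta f_g).$$

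In the **finite model**, each population has $N$ members, and shared fitness is computed against the opponents present. Each new population consists of $N$ independent draws from the old one. A draw uses the roulette wheel with probability $\eta$ and is uniform otherwise. It is also uniform if all fitnesses are zero. We write $Z(t)$ for the frequencies. If every genotype present is defeated by some opponent present, the draws have distribution $\Phi(Z(t))$. The case $\eta=1$ is the selection method analyzed by Rosin and Belew.

### 3.2 Measuring What Is Retained

For a set $A$ of genotypes from one side, let $\operatorname{val}(A)$ be the largest winning probability that a mixed strategy on $A$ guarantees against every opposing genotype of the game. The *deficit* of a host set $A$ and a parasite set $A'$ is the duality gap

$$1-\operatorname{val}(A)-\operatorname{val}(A').$$

The deficit is 0 exactly when both sets support minimax strategies. It is 1 exactly when some parasite defeats all of $A$ and some host defeats all of $A'$. This is a lenient measure, since the retained genotypes may be reweighted freely.

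In the infinite model, a genotype *persists* if its frequency does not tend to zero.

### 3.3 A Game of Specialists and Generalists

Fix integers $m\ge3$, $n>2m$ and $Q\ge 10$, and put $\delta=1/Q$. The two sides have the same list of genotypes.

- A *specialist* has a block $I\in\mathbb Z_n$, a bit, and a tag in $\{1,\dots,Q\}$.
- A *generalist* has an index $i\in\mathbb Z_n$ and a bit. Its *weakness* is the set of blocks $W_i=\{i+1,\dots,i+m\}$.

Competitions are decided as follows.

1. A generalist loses to the specialists whose block is in its weakness, and defeats all other specialists.
2. Between specialists with equal tags and blocks $I$ and $I+1$, the one in block $I+1$ wins.
3. In every other case, the host wins exactly when the two bits agree.

The uniform mixture of generalists wins with probability $1/2$ against each generalist, and with probability $1-m/n>1/2$ against each specialist. So the game has value $1/2$, and minimax strategies use only generalists. Every set $A$ of specialists has

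$$\operatorname{val}(A)\le m/n. \tag{1}$$

Two generalists with different bits and disjoint weaknesses together defeat every opponent. They form a *teaching set* of size two.

We will specify a positive rational initial state. Listing each genotype a suitable number of times turns this into the uniform state. Identical copies can be merged in both models, so the analysis uses the list above.

## 4 Analysis

### 4.1 A Limit on the Loss

The upper bound adapts the logarithmic potential argument for multiplicative weights (Freund & Schapire, 1999).

**Lemma 1** *In the infinite model, with shared or simple fitness, the persisting genotypes of any game have deficit at most $\gamma(\eta)$.*

**Proof:** We may assume $\eta<1$. Put $b=\eta/(1-\eta)$ and $H(s)=\ln(1+b/s)$. The function $H$ is convex. The function $1/H$ is concave, because

$$\frac b{H(s)}=\int_0^1s^{1-\theta}(s+b)^\theta\,d\theta$$

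and each integrand is concave in $s$.

Let $A$ and $A'$ be the persisting hosts and parasites, with values $v$ and $v'$. By the minimax theorem, some mixture $q$ of parasites defeats each member of $A$ with probability at least $1-v$. At time $t$, let $s_t$ be the parasites' winning probability and let $p_t$ be the total frequency of $A$. Then $p_t\to1$.

For $h\in A$, put $c_h=z_h/u_h$ under shared fitness and $c_h=z_h/s_t$ under simple fitness. In both cases $\sum_{h\in A}c_h\ge p_t^2/s_t$. For shared fitness this follows from Cauchy–Schwarz and $\sum_{h\in A}z_hu_h\le s_t$.

For a parasite $g$, let $w_g\in[0,1]$ be the fraction of $\sum_{h\in A}c_h$ contributed by hosts that $g$ defeats. Then $f_g\ge w_gp_t^2/s_t$ and $\sum_gq_gw_g\ge1-v$. By concavity of the logarithm,

$$\ln(1-\eta+\eta f_g)=-H(1)+\ln(1+bf_g)\ge-H(1)+w_gp_t^2H(s_t).$$

Fix $\varepsilon\in(0,1)$, and take a time after which the squared frequencies of both $A$ and $A'$ are at least $1-\varepsilon$. Average the inequality over $q$ and over the next $T$ generations. The left side telescopes, and its average is at most $O(1/T)$ because frequencies never exceed 1. If $\bar s$ is the mean of $s_t$ over these generations, convexity gives

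$$(1-\varepsilon)(1-v)\le\frac{H(1)+O(1/T)}{H(\bar s)}.$$

The same bound holds with $v'$ and $1-\bar s$. Add the two bounds, use the concavity of $1/H$, and let $T\to\infty$ and then $\varepsilon\to0$. We obtain

$$1-v-v'\le\frac{2H(1)}{H(1/2)}-1=\gamma(\eta).\qquad\square$$

### 4.2 Approaching the Limit

#### 4.2.1 Balanced States

Consider the game of Section 3.3. A state is *balanced* if the two populations have the same frequencies, specialists in the same block are equally frequent, and generalists with the same index are equally frequent. In a balanced state, $u_g$ and $f_g$ depend only on the block or index of $g$. Hence $\Phi$ preserves balance.

Let $\sigma$ be the total frequency of generalists in a population, and let $x_I$ be the share of block $I$ among the specialists. Put

$$\mu=\min_Ix_I,\qquad\beta=1-\max_Ix_I,\qquad\alpha=\eta\delta .$$

**Lemma 2** *Suppose that $\delta$ is below a suitable absolute constant, and that a positive balanced state has $\sigma\le\delta^2\mu^2$. Under either fitness, the next block shares are*

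$$x_I'=x_I\bigl(1+\alpha(x_{I-1}-x_{I+1}+\varepsilon_I)\bigr),\qquad|\varepsilon_I|\le\beta/100. \tag{2}$$

*A generalist with index $i$ has fitness $2\sum_{J\notin W_i}x_J+O(\delta)$, with an absolute implied constant.*

**Proof:** Put $a_{IJ}=1$ if $I=J+1$, $a_{IJ}=-1$ if $J=I+1$, and $a_{IJ}=0$ otherwise. A specialist in block $I$ defeats a fraction $(1+\delta a_{IJ})/2$ of the opposing block $J$. Let $d_I=\sum_Ja_{IJ}x_J=x_{I-1}-x_{I+1}$. Then

$$\sum_Jx_Jd_J=0,\qquad\sum_Jx_J|d_J|\le2\sum_Jx_Jx_{J+1}\le2\beta .$$

A specialist $h$ in block $J$ has $2u_h=1-\delta d_J+O(\sigma)$. A generalist $h$ has $u_h\ge\mu/2$. Since $\sigma/\mu\le\delta^2\mu\le\delta^2\beta$, shared fitness in block $I$ is

$$f_I=\sum_J\frac{(1+\delta a_{IJ})x_J}{1-\delta d_J}+O(\sigma/\mu)=1+\delta d_I+O(\delta^2\beta).$$

For a generalist it is $2\sum_{J\notin W_i}x_J/(1-\delta d_J)+O(\sigma/\mu)$. Under simple fitness $s=1/2$, and the same formulas hold without the denominators $1-\delta d_J$. Finally,

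$$\frac{x_I'}{x_I}=\frac{1+\eta(f_I-1)}{1+\eta\sum_Jx_J(f_J-1)}=1+\alpha\bigl(d_I+O(\delta\beta)\bigr).\qquad\square$$

#### 4.2.2 The Cycle of Specialists

A *cycle sequence* is an infinite sequence of positive probability vectors $x(t)$ satisfying (2) at every step. Define

$$r=\ln(1+\alpha),\qquad\rho=\frac{-\ln(1-\alpha)}{r}>1,\qquad\lambda=\rho^{1/(n-2)},\qquad\xi=\frac{1-1/\lambda}2 .$$

Note that $1+\xi<\lambda$ and $(1-\xi)\lambda>1$. As $\delta\to0$, we have $\lambda\to1$ and $\xi\to0$.

The *depth* of block $j$ is $e_j=-\ln x_j$. For a large constant $L$, put $\ell_j=L\lambda^j$. Subscripts of $x$ and $e$ are read modulo $n$, but those of $\ell$ are not.

**Lemma 3** *For sufficiently large $L$, there is a rational $x(0)$ such that every cycle sequence starting there has times $0=t_0<t_1<\cdots$ with the following properties. Call $[t_k,t_{k+1})$ phase $k$.*

*(i) The length of phase $k$ lies between $(1-\xi)\ell_{k+1}/r$ and $(1+\xi)\ell_{k+1}/r$.*

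*(ii) At each step of phase $k$, $x_{k+1}$ increases, $x_{k-1}$ decreases, and*

$$1-x_k(t)\le e^{-\alpha(t-t_k)/20}+e^{-\alpha(t_{k+1}-t)/20}+ne^{-\ell_k/2}.$$

*The sum of $1-x_k(t)$ over the phase is at most $C_0=50/\alpha$.*

*(iii) For $k+2\le j\le k+n-2$ and $t_k\le t\le t_{k+1}$, we have $|e_j(t)/\ell_j-1|\le\xi$. These blocks are called dormant in phase $k$.*

**Proof:** Put $\xi_k=\xi/4+4C_0\sum_{0\le i<k}1/\ell_i$. For large $L$, every $\xi_k$ is at most $\xi/2$. We maintain the conditions

$$\tfrac1{16}\le x_{k-1}(t_k)\le\tfrac18,\qquad|e_j(t_k)/\ell_j-1|\le\xi_k\quad(k+1\le j\le k+n-2). \tag{3}$$

Choose a rational $x(0)$ satisfying (3) for $k=0$, with the remaining mass in block 0.

Assume (3) for $k$. Let $t'$ be the first later time at which $x_k<1/8$ or a dormant block has share above $e^{-\ell_k/2}$. We take $L$ large enough that $ne^{-L/2}\le1/200$. Until $t'$, equation (2) then multiplies $x_{k+1}$ by at least $1+\alpha/10$, and $x_{k-1}$ by at most $1-\alpha/10$.

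It follows that $t'-t_k\le40\ell_{k+1}/\alpha$, and that the pointwise bound in (ii) holds with $t'$ in place of $t_{k+1}$. For large $L$ its last term sums to at most 1, uniformly in $k$. The whole sum is therefore at most $C_0$.

If $x_k$ were 1, the logarithmic growth per step would be $r$ for block $k+1$, $-\rho r$ for block $k-1$, and 0 for a dormant block. Since $\alpha\le1/10$, the actual logarithmic growth differs from these values by at most $1-x_k$. So for $t_k\le t\le t'$, each of the following holds with error at most $C_0$:

$$e_{k+1}(t)\approx e_{k+1}(t_k)-r(t-t_k),$$

$$e_{k-1}(t)\approx e_{k-1}(t_k)+\rho r(t-t_k),$$

$$e_j(t)\approx e_j(t_k)\quad\text{for dormant }j.$$

Dormant depths thus stay above $3\ell_k/4-C_0>\ell_k/2$. Hence $x_k(t')<1/8$, and we set $t_{k+1}=t'$. At this time $x_k\ge1/16$ and $x_{k+1}\ge1/2$. The first two estimates now give

$$|r(t_{k+1}-t_k)-e_{k+1}(t_k)|\le2C_0,\qquad|e_{k-1}(t_{k+1})-\rho\,e_{k+1}(t_k)|\le4C_0 .$$

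Since $\rho\ell_{k+1}=\ell_{k+n-1}$, we have (3) for $k+1$, along with (i) and (iii). $\square$

#### 4.2.3 Decline of the Generalists

Choose $m\ge3$ and $n$ so that

$$0<1-2m/n<\gamma(\eta). \tag{4}$$

The second inequality is equivalent to $(1+\eta)^{n-m}(1-\eta)^m<1$. We can therefore fix $\kappa\in(0,1)$ and $c>0$ with

$$(1+\eta+\kappa)^{n-m}(1-\eta+\kappa)^m=e^{-4cn}.$$

Let $M_{ik}=1-\eta+\kappa$ if $k\in W_i$, and $M_{ik}=1+\eta+\kappa$ otherwise. Given a cycle sequence and a generalist $g$ with index $i$, define an envelope by $\nu_g(0)=z_g(0)$ and

$$\nu_g(t+1)=\nu_g(t)\,M_{ik}\,e^{2(1-x_k(t))/\kappa}\qquad\text{for }t\text{ in phase }k .$$

**Lemma 4** *For sufficiently small $\delta$, there is a positive rational balanced state whose orbit, under either fitness, has block shares forming a cycle sequence as in Lemma 3. For some constant $C$, every generalist $g$ and every $t$,*

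$$z_g(t)\le\nu_g(t)\le Ce^{-ct},\qquad\mu(t)\ge\mu(0)e^{-ct/5}, \tag{5}$$

*and $\nu_g(t+1)/\nu_g(t)\ge1-\eta+\eta f_g(z(t))$.*

**Proof:** First consider any cycle sequence from the vector $x(0)$ of Lemma 3. Taking $\delta\le c/10$ gives the bound on $\mu$ directly from (2).

The mean of $\ln M_{ik}$ over $k\in\mathbb Z_n$ is $-4c$. By Lemma 3(i), the lengths of $n$ consecutive phases differ by a factor that tends to 1 as $\delta\to0$. For small $\delta$, the time average of $\ln M_{ik}$ over any such round of $n$ phases is at most $-3c$.

For large $t$, the unfinished round occupies at most a fraction $2(\lambda^n-1)$ of $[0,t]$. This fraction also tends to 0 with $\delta$, and $M_{ik}\le3$. So for small $\delta$ and large $t$, the factors $M_{ik}$ up to time $t$ have product at most $e^{-2ct}$. The other factors contribute at most $e^{2C_0/\kappa}$ in each of $O(\log t)$ phases. Hence

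$$\nu_g(t)\le C'z_g(0)e^{-ct}\quad\text{for all }t,$$

with one constant $C'$ for all cycle sequences from $x(0)$.

Now give the generalists equal rational frequencies with total $0<\sigma(0)\le\delta^2\mu(0)^2/C'$. We show by induction that $\sigma\le\delta^2\mu^2$ at all times.

Suppose this holds before time $t$. By Lemma 2, the shares $x(0),\dots,x(t)$ obey (2). They extend to a cycle sequence by taking all later $\varepsilon_I$ to be zero. For small $\delta$, Lemma 2 also gives, at each earlier time in phase $k$,

$$1-\eta+\eta f_g\le M_{ik}+2(1-x_k)\le M_{ik}e^{2(1-x_k)/\kappa}.$$

So $z_g(t)\le\nu_g(t)$, and therefore $\sigma(t)\le\delta^2\mu(0)^2e^{-ct}\le\delta^2\mu(t)^2$. $\square$

Only specialists persist along this orbit. By (1), their deficit is at least $1-2m/n$, which (4) allows to be arbitrarily close to $\gamma(\eta)$. Together with Lemma 1, this proves:

**Theorem 5** *Fix $\eta\in(0,1]$, and use either shared or simple fitness in the infinite model. The supremum of the deficit of the persisting genotypes, over all games and positive initial states, is exactly $\gamma(\eta)$. It is approached by games started from the uniform state, in which every genotype used by any minimax strategy declines exponentially.*

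### 4.3 Extinction in Finite Populations

Fix the game and the shared-fitness orbit $z(t)$ of Lemma 4. Draw the members of the initial finite populations independently from $z(0)$. From here on, constants may depend on the game and on $\eta$, but not on $N$.

Sampling destroys balance, so we must control errors in all directions. We do this until $m$ consecutive blocks have been driven below frequency $1/N$.

Put $\Lambda=\ln N$, and define $K$ by $\ell_K\le\Lambda<\ell_{K+1}$. By the choice of $\xi$, and since $\delta$ is small, there is a constant $\zeta\in(0,1/2)$ with

$$(1+\xi)\ell_{K-1}\le(1-\zeta)\Lambda,\qquad(1-\xi)\ell_K\ge\Lambda/2,\qquad(1-\xi)\ell_{K+2}\ge(1+\zeta)\Lambda .$$

Set

$$T_0=\lceil\Lambda^{1/3}\rceil,\qquad T=t_{K+m+3-n}=\Theta(\Lambda),\qquad\omega=e^{-\Lambda^{1/4}} .$$

Block $j$ falls to depth about $\ell_j$ in phase $j-n+1$, and is then dormant through phase $j-2$. For $K\le j\le K+m+1$, we *release* block $j$ at the first time during this fall at which $x_j\le N^{-1/2}$. Release times depend only on the deterministic orbit.

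Since $n\ge m+4$, we have $T\le t_{K-1}$. By Lemma 3, up to time $T$ every released block has share at most $N^{-1/2}$, and every unreleased block has share at least $N^{-1+\zeta}$. Also,

$$x_j(T)\le N^{-1-\zeta}\qquad\text{for all }j\in W_{K+1}. \tag{6}$$

For specialists, put $\nu_g=z_g$. For unreleased specialists, let $\Delta_g=\ln(Z_g/z_g)$, and let $D=\max_g|\Delta_g|$.

**Lemma 6** *With probability $1-o(1)$, the following hold for all $T_0\le t\le T$:*

$$\text{(A)}\quad D(t)\le\sqrt\omega,\qquad\qquad\text{(B)}\quad Z_g(t)\le\Lambda\nu_g(t)\ \text{ for every genotype }g.$$

*Whenever (B) holds and a generalist is present, no block has yet been released.*

**Proof:** *The first $T_0$ generations.* During this period every $u_h$ along the orbit is at least $e^{-O(T_0)}$. So $\Phi$ has Lipschitz constant $e^{O(T_0)}$ within distance $N^{-1/3}$ of the orbit, in the maximum norm. By Hoeffding's inequality, with probability $1-o(1)$ all sampling errors, including the initial one, are at most $N^{-2/5}$. Induction then gives

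$$\|Z(t)-z(t)\|_\infty\le N^{-2/5}e^{O(T_0^2)}\le N^{-1/3}\qquad(t\le T_0).$$

Each $\nu_g(T_0)$ is at least $N^{-o(1)}$. Hence $D(T_0)\le\omega$ and $Z_g(T_0)\le2\nu_g(T_0)$. We condition on this event. Let $t^*$ be the first time in $[T_0,T]$ at which (A) or (B) fails, or $T$ if there is none.

*The influence of generalists.* Suppose that (B) holds at time $t$ and a generalist is present. Then $1/N\le C\Lambda e^{-ct}$, so $t\le2\Lambda/c$. By (5), all block shares so far have been at least $\mu(0)N^{-2/5}$. No block has been released, which proves the last assertion of the lemma.

Now let $T_0\le t<t^*$. By (A), any generalist present is defeated by a fraction at least $\mu(t)/2$ of its opponents. Deleting all generalists from the computation therefore changes any fitness, at $Z(t)$ or at $z(t)$, by at most

$$O(\Lambda e^{-ct}/\mu(t))\le e^{-ct/2}\le\omega. \tag{7}$$

Conditions (A) and (B) also give $\|Z(t)-z(t)\|_\infty=O(\sqrt\omega)$. In particular, each specialist is defeated by about half of its opponents. So the next draws have distribution $\Phi(Z(t))$, and

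$$f_g(Z(t))=f_g(z(t))+O(\sqrt\omega). \tag{8}$$

*Condition (B).* The ratio $\nu_g(t+1)/\nu_g(t)$ is at least $1-\eta+\eta f_g(z(t))$, and is bounded away from zero. By (8), each step before $t^*$ multiplies $Z_g/\nu_g$ in conditional expectation by at most $1+O(\sqrt\omega)$. Since $T\sqrt\omega\to0$, we have $E[Z_g(t^*)/\nu_g(t^*)]=O(1)$. By Markov's inequality, (B) fails at $t^*$ with probability $O(1/\Lambda)$.

*Condition (A).* For $t<t^*$, a specialist that is unreleased at time $t+1$ has expected count $\Omega(N^\zeta)$. By Chernoff's bound, with probability $1-o(1)$ all these counts have relative sampling error at most $N^{-\zeta/3}\le\omega$. Assume that they do.

For a specialist $g$, let $\psi_g=\ln(1-\eta+\eta f_g)$, computed with generalists deleted. The balanced states without generalists form a compact convex set. On this set, the quantities $2u_h$ and $f_g$ for specialists are $1+O(\delta)$. So $\psi_g$ has bounded first and second derivatives near it.

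Let $z^k$ be the balanced state containing only block $k$. In phase $k$, the state $z(t)$ is within $O(1-x_k+\omega)$ of $z^k$. We have $Z_h-z_h=z_h(\Delta_h+O(D^2))$ for unreleased specialists, and $Z_h-z_h=O(\omega)$ for released ones. Taylor expansion and (7) give

$$\Delta(t+1)=J_k\Delta(t)+O\bigl((1-x_k(t)+\sqrt\omega)D(t)+\omega\bigr), \tag{9}$$

where

$$(J_k\Delta)_g=\Delta_g+\sum_{h\text{ in block }k}z^k_h\,\partial_h\psi_g(z^k)\,\Delta_h .$$

The sum covers both populations. Block $k$ is unreleased in phase $k$, so dropping released coordinates does not affect the sum.

Within block $k$, only the bits decide competitions. Divide the block into four classes by population and bit. These classes defeat one another in a cycle. When only block $k$ is present, a genotype's fitness is the mass of the class it defeats divided by the mass of its own class. So for $g$ in block $k$,

$$(J_k\Delta)_g=\Delta_g+\eta\bigl(\bar\Delta_{\rm defeated}-\bar\Delta_{\rm own}\bigr),$$

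where bars denote class means. Thus $J_k$ replaces the class means by convex combinations of class means, and preserves deviations from them. Under iteration, the coordinates in block $k$ stay bounded and all other coordinates grow at most linearly. That is, $\|J_k^s\|_\infty=O(1+s)$.

For $t\ge T_0$ in phase $k$, we have $\ell_k=\Omega(t)$. By Lemma 3(ii), $1-x_k\le\Lambda^{-3}$ except during $O(\ln\Lambda)$ steps at each end of the phase. By (9), each of these exceptional steps multiplies $D+\omega$ by at most a constant.

On the interval between them, which has length $O(\Lambda)$, let $D_0$ be the initial value of $D$ and $D_{\max}$ its maximum. Iterating (9) gives

$$D_{\max}\le O(\Lambda)D_0+O(\Lambda^2)\bigl(\Lambda^{-3}D_{\max}+\omega\bigr),$$

and so $D_{\max}=O(\Lambda^2)(D_0+\omega)$.

Each phase, or part of a phase, therefore multiplies $D+\omega$ by at most $\Lambda^{O(1)}$. There are $O(\ln\Lambda)$ phases before $T$. Hence

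$$D(t^*)\le\omega\,e^{O((\ln\Lambda)^2)}<\sqrt\omega .$$

With probability $1-o(1)$, neither condition fails at $t^*$, and so both hold through time $T$. $\square$

**Theorem 7** *For every $\eta\in(0,1]$ there are a constant $C$ and a game of value $1/2$, with a teaching set of size two on each side, for which the following holds. Run the finite model with shared fitness from uniformly random populations of size $N$. With probability tending to 1 as $N\to\infty$:*

*(a) From generation $C\ln N$ onward, the surviving genotypes have deficit 1, and none of them is used by any minimax strategy.*

*(b) If $\eta=1$, every genotype used by a minimax strategy is extinct by generation $C\sqrt{\ln N}$.*

**Proof:** Use the game above, with copies of genotypes added so that $z(0)$ is uniform. Assume the event of Lemma 6. Some blocks have been released by time $T$, so no generalist is present then. By (6) and (B), each specialist whose block is in $W_{K+1}$ has frequency at most $\Lambda N^{-1-\zeta}<1/N$, and is also extinct. On either side, a generalist with index $K+1$ therefore defeats every surviving opponent. Selection cannot restore a lost genotype, so (a) follows.

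For (b), fix a generalist $g$ with index $i$. Since $m\ge3$, any $n$ consecutive phases include a phase $k$ with $k-1,k,k+1\in W_i$. In such a phase, $g$ defeats only generalists and dormant specialists. At its times $t\in[T_0,t^*)$, condition (B), estimate (7) and Lemma 3(iii) give

$$f_g(Z(t))=O\bigl(\Lambda e^{-\ell_k/2}+e^{-ct/2}\bigr)\le e^{-c't}$$

for a constant $c'>0$. At all other times in $[T_0,t^*)$, Lemma 2 and (8) give $f_g(Z(t))\le3$.

Let $S=\lfloor C\sqrt\Lambda\rfloor$. By Lemma 3(i), one such phase ends before $S$ and has starting time and length both at least $c''S$. Here $c''>0$ does not depend on $C$, and $c''S\ge T_0$ for large $N$. Since $\eta=1$, each generation multiplies $Z_g$ in conditional expectation by $f_g$. Thus

$$E\bigl[Z_g(S)\,\mathbf 1_{\{t^*\ge S\}}\bigr]\le3^Se^{-c'(c''S)^2}\le N^{-2}$$

for large enough $C$. A genotype that is present has frequency at least $1/N$, so Markov's inequality and Lemma 6 complete the proof. $\square$

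For $\eta<1$, the order $\log N$ in (a) is optimal. In any game, a draw copies $g$ with probability at least $(1-\eta)Z_g$. By Chernoff's bound, a frequency above $N^{-1/2}$ keeps at least a fraction $(1-\eta)/2$ of its value in the next generation, except with probability $e^{-\Omega(\sqrt N)}$. With high probability, nothing is lost for $\Omega(\log N)$ generations.

## 5 Interpretation

### 5.1 Why Sharing Does Not Help

The generalists defeat most specialists. For $\eta=1$, the fraction they defeat can be made arbitrarily close to 1. But specialists become common one block at a time. A generalist's frequency is multiplied by about $1+\eta$ in a favorable generation, and by about $1-\eta$ in an unfavorable one. The constant $\gamma(\eta)$ marks the point at which these effects cancel. For example, $\gamma(0.1)\approx0.05$, $\gamma(0.5)\approx0.26$ and $\gamma(0.9)\approx0.56$.

Sharing gives the generalists no significant extra reward, since the specialists they defeat already have ample opposition. Once the generalists are extinct, nothing rewards the ability to defeat them, and that ability is lost in turn. This is consistent with Rosin and Belew's bound, which concerns parasites still being tested against.

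### 5.2 Scope

The model omits mutation, crossover, elitism, opponent sampling and tournament selection, and its games have no undefeated genotype. The results therefore do not contradict the experimental benefits of sharing on Nim and Tic-Tac-Toe.

The games depend on $\eta$, and the constants are large. The orbit in Theorem 5 is balanced. Theorem 7 shows that the failure survives the asymmetry caused by sampling, but we have not shown that it occurs from an open set of initial states in the infinite model.

## 6 Conclusion

Competitive fitness sharing protects the opposition to current parasites, but under selection alone this does not improve its worst case over a run. With infinite populations, the worst-case deficit is exactly $\gamma(\eta)$ for both shared and simple fitness. With finite populations, there are games in which avoiding total loss requires a population exponential in the length of the run. A long-run guarantee with smaller populations at a constant generation gap must therefore rely on something more, such as mutation or a memory of past opponents.

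## References

Bailey, J.P., & Piliouras, G. (2018). Multiplicative weights update in zero-sum games. *Proceedings of the ACM Conference on Economics and Computation.*

De Jong, K.A. (1975). *An Analysis of the Behavior of a Class of Genetic Adaptive Systems.* Ph.D. thesis, University of Michigan.

Dekel, E., & Scotchmer, S. (1992). On the evolution of optimizing behavior. *Journal of Economic Theory* 57.

Ficici, S.G., Melnik, O., & Pollack, J.B. (2005). A game-theoretic and dynamical-systems analysis of selection methods in coevolution. *IEEE Transactions on Evolutionary Computation* 9:6.

Ficici, S.G., & Pollack, J.B. (2001). Game theory and the simple coevolutionary algorithm: some preliminary results on fitness sharing. *GECCO Workshop on Coevolution.*

Ficici, S.G., & Pollack, J.B. (2003). A game-theoretic memory mechanism for coevolution. *Proceedings of the Genetic and Evolutionary Computation Conference.*

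Freund, Y., & Schapire, R.E. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29.

Gaunersdorfer, A. (1992). Time averages for heteroclinic attractors. *SIAM Journal on Applied Mathematics* 52.

Lewontin, R.C., & Cohen, D. (1969). On population growth in a randomly varying environment. *Proceedings of the National Academy of Sciences* 62.

Rabani, Y., Schulman, L.J., & Sinclair, A. (2024). Diversity in evolutionary dynamics. arXiv:2406.03938.

Rosin, C.D., & Belew, R.K. (1996). *New Methods for Competitive Coevolution.* Technical Report CS96-491, University of California, San Diego.

Sudholt, D. (2018). The benefits of population diversity in evolutionary algorithms: a survey of rigorous runtime analyses. arXiv:1801.10087.

Veller, C., & Rajpaul, V. (2012). Purely competitive evolutionary dynamics for games. *Physical Review E* 86, 041907.

Viossat, Y. (2012). Game dynamics and Nash equilibria. arXiv:1211.5329.

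Weissing, F.J. (1991). Evolutionary stability and dynamic stability in a class of evolutionary normal form games. *Game Equilibrium Models I.* Springer.
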